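# A Faster Iterative Method for Tall Sparse Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized method is given for a system of $m$ linear inequalities in $n$ variables with unit rows, $Z$ nonzero coefficients, and a solution of norm at most a known $R$. For every fixed $\delta>0$, it finds a point feasible within $\epsilon$ in an expected number of real arithmetic operations of order $Z^{2/3}(mn)^{1/3}n^{\delta}+n^{c}$, up to powers of $\log(mR/\epsilon)$. Here $c$ is a large constant depending on $\delta$. The first term is at most $Zn^{1/3+\delta}$; the corresponding terms for interior point methods are $Z\sqrt n$ and $mn$. The improvement applies to sparse systems in which $m$ exceeds a sufficiently large power of $n$.

**Key Words.** Linear inequalities, aggregated constraints, sparse systems, accelerated proximal methods, randomized algorithms.

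## 1. Introduction

We study the work needed to satisfy, within a tolerance $\epsilon$, a feasible system

$$Ax\le b, \tag{1}$$

where $A$ is an $m\times n$ matrix with unit rows and $Z$ nonzero entries. Let $R$ bound the norm of some solution.

One family of methods uses projections. The relaxation method (Ref. 1) projects onto a single violated constraint. Yang and Murty (Ref. 2) project onto a positive combination of violated constraints. Their Theorem 3.3 bounds the number of steps by $O(m^2R^2/\epsilon^2)$ for a fixed relaxation parameter. As they point out, the main cost of a step lies in finding the violated constraints, which takes a pass through the data. Smoothing reduces the number of passes to about $R/\epsilon$ (Ref. 3). Karmarkar, O'Carroll, and Sidford recently reduced it to about $(R/\epsilon)^{2/3}$ for the associated matrix games (Refs. 4 and 5).

A second family depends on $R/\epsilon$ only through logarithms. Omitting logarithmic factors, Clarkson's method (Ref. 6) takes $Zn+n^{O(1)}$ operations, and that of Lee and Sidford (Ref. 7) takes $Z\sqrt n+n^{2.5}$. The methods of van den Brand *et al.* (Refs. 8 and 9) reach $mn+n^{2.5}$. Thus the best leading term that we know for general tall systems is $\min\{Z\sqrt n,\,mn\}$.

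In this paper, the leading term is lowered to

$$Z^{2/3}(mn)^{1/3}n^{\delta}\le Zn^{1/3+\delta}$$

for any fixed $\delta>0$, at the price of an additive term $n^{c(\delta)}$; see Theorem 5.1. The method is randomized and is analyzed in real arithmetic. It is a different iteration from that of Ref. 2, although it also combines groups of constraints into single rows. Here the combinations have random signs, and they serve to locate the violated constraints without a pass through the data.

## 2. Notation and Assumptions

Let $K$ be the solution set of (1), and let $K_\epsilon=\{x: A_ix\le b_i+\epsilon \text{ for all } i\}$. We assume that $\|A_i\|=1$, and that we know a number $R\ge\epsilon$ such that some $x^*\in K$ has $\|x^*\|\le R$. Real arithmetic, comparisons, square roots, logarithms, and uniform random draws have unit cost.

Scale so that $R=1$, and replace $b_i$ by $\min\{b_i,1\}$. Then $x^*$ remains feasible and $|b_i|\le1$. We may assume $m\ge n$: otherwise repeat constraints, at a cost absorbed by $n^c$. Put

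$$d=n+1,\qquad M=m+2d,\qquad P=4m/\epsilon,\qquad \Lambda=\log P,\qquad N=\lceil(2mn/Z)^{1/3}\rceil .$$

Since $m\le Z\le mn$, we have $2\le N\le d$ and $Md/N^3=O(Z)$. The symbol $\tilde O$ hides powers of $\Lambda$. The letter $C$ denotes a sufficiently large absolute constant, not always the same.

For $\xi=(x,\theta)\in\mathbb R^d$, define the slacks

$$s_i(\xi)=b_i+\theta-A_ix,\qquad i=1,\dots,m.$$

Let $s_{m+1},\dots,s_M$ be the box slacks $2\pm x_j$, $1+\theta$, and $8d-\theta$. Write $s_i(\xi)=s_i(0)+g_i\xi$, and set

$$W(\lambda)=\{\xi:\ s_i(\xi)\ge0\text{ for all }i,\ \theta\le\lambda\}.$$

Then $u^0=(x^*,0)\in W(0)$, and $(x,\theta)\in W(\epsilon)$ implies $x\in K_\epsilon$.

If $g_i$ has $z_i$ nonzero entries, the *mass* of row $i$ is $\frac12(1/M+z_i/\sum_jz_j)$. A set of rows of mass $\nu$ has at most $2\nu M$ members and $O(\nu Z)$ nonzero entries.

Put $\gamma=d^{-8}$ and $q=\lceil Cd^{18}\rceil$. Let $S$ be a list consisting of the $2d$ box rows and $q-2d$ rows drawn independently according to mass. Repeated entries of a list are counted separately, and $E_S$ denotes the average over $S$.

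Three known results will be used.

**Lemma 2.1.** With probability at least $9/10$, every set of rows defined by a Boolean combination of three linear inequalities in $(s_i(0),g_i)$ has mass at most $\gamma$ plus its relative frequency in $S$.

**Proof.** These sets have VC dimension $O(d)$. By Ref. 10, the uniform deviation for the random part of $S$ is $O(\sqrt{d\log q/q})\le\gamma/2$ with the stated probability. The box rows change a frequency by at most $2d/q\le\gamma/2$. □

We assume that this event holds until the proof of Theorem 5.1.

**Lemma 2.2.** (Ellipsoid method, Ref. 11.) Let $X\subset\mathbb R^d$ be compact and convex, with a separation oracle. Suppose that $X$ lies in a given ball of radius $R_1$ and contains a ball of radius $R_2$. Let $\Phi$ be convex, with oscillation at most $V$ on $X$. Suppose that, at any $\xi\in X$, an oracle returns an affine minorant of $\Phi$ with error at most $\kappa$ at $\xi$. Then a point of $X$ with value within $3\kappa$ of the minimum can be found with

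$$O\big(d^2\log((2+V/\kappa)R_1/R_2)\big)$$

oracle calls and $O(d^2)$ further operations per call.

**Lemma 2.3.** For each $\delta>0$, there is a $c_0$ such that a $p\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(pd^{1+\delta}+d^{c_0})$ operations.

**Proof.** Lotti and Romani (Ref. 12) proved that the rectangular matrix multiplication exponents satisfy $\omega(1,1,j)-j\to1$ as $j\to\infty$. Choose an integer $j$ with $\omega(1,1,j)<j+1+\delta$, and cut the first matrix into blocks of $d^j$ rows. □

## 3. Basic Centering Method

We use a barrier built from $S$ alone. It is a regularized John ellipsoid barrier, of the kind studied in Ref. 13. For $\xi$ with positive slacks on $S$ and a probability vector $w$ on $S$, put

$$G(\xi,w)=\sum_{l\in S}w_l\,g_l^Tg_l/s_l(\xi)^2,$$

$$f(\xi,w)=\frac1{2d}\log\det G(\xi,w)-\frac18\|w\|^2-E_S\log s_l(\xi).$$

Let $f(\xi)=\max_wf(\xi,w)$. The box rows make this maximum finite, and strong concavity makes the maximizer $w(\xi)$ unique.

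The method starts from $\bar\xi=(0,4d)$ and $\lambda=4d$, and repeats the following phase until $\lambda\le\epsilon$.

**Phase.** Define

$$a_i=g_i/s_i(\bar\xi),\qquad Y_i(\xi)=s_i(\xi)/s_i(\bar\xi)=1+a_i(\xi-\bar\xi),$$

$$Q=\{\xi:\ Y_l(\xi)\ge3/4\text{ for all }l\in S\},$$

$$\psi(\xi)=\max\Big\{0,\ \theta/\lambda-7/8,\ \max_{i\le M}\big(1/2-Y_i(\xi)\big)\Big\},$$

$$F=f+16(\Gamma+1)\psi,$$

where $\Gamma=C\Lambda$. Find $\xi^+\in Q$ with $F(\xi^+)\le\min_QF+\sigma$, where $\sigma=P^{-C}$. Replace $(\bar\xi,\lambda)$ by $(\xi^+,15\lambda/16)$.

There are $O(\Lambda)$ phases.

**Convergence Results.**

**Lemma 3.1.** The function $f$ is convex. Let $w=w(\xi)$ and $\ell_l=g_lG(\xi,w)^{-1}g_l^T/s_l(\xi)^2$.

(i) We have $\ell_l\le3d/2$ for all $l\in S$.

(ii) The function $f$ has a subgradient $-\sum_l\pi_lg_l^T/s_l(\xi)$ at $\xi$, with $\sum_l\pi_l=2$ and $\pi_l\ge w_l/2+1/q$.

(iii) If $|\log(s_l(\xi')/s_l(\xi))|\le\kappa$ for all $l\in S$, then $|f(\xi')-f(\xi)|\le2\kappa$ and $\|w(\xi')-w(\xi)\|^2\le16\kappa$.

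**Proof.** By the Cauchy–Binet formula, $\det G(\cdot,w)$ is a nonnegative combination of products of the log-convex functions $s_l^{-2}$. Hence $f(\cdot,w)$ and $f$ are convex.

Optimality of $w$ gives a multiplier $\nu$ with $\ell_l/(2d)-w_l/4\le\nu$, and equality holds when $w_l>0$. Since $\sum w_l\ell_l=d$,

$$\nu=1/2-\|w\|^2/4\in[1/4,1/2].$$

This proves (i), and shows that $\ell_l\ge d/2$ when $w_l>0$. Differentiating $f(\cdot,w)$ gives (ii), with $\pi_l=w_l\ell_l/d+1/q$.

In (iii), the first and last terms of $f(\xi,w)$ each change by at most $\kappa$, and the last does not depend on $w$. This gives the first assertion, and also

$$\tfrac18\|w(\xi')-w(\xi)\|^2\le f(\xi)-f(\xi,w(\xi'))\le2\kappa. \qquad\square$$

**Definition 3.1.** A point $\xi\in W(\lambda)$ with all slacks positive is *centered at level* $\lambda$ if

$$\sum_{l\in S}\big(w_l(\xi)+1/q\big)\,s_l(u)/s_l(\xi)\le160\qquad\text{for all }u\in W(\lambda). \tag{2}$$

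**Theorem 3.1.** In every phase, $\bar\xi$ is centered at level $\lambda$. Every admissible output $\xi^+$ is centered at level $15\lambda/16$ and has $Y_i(\xi^+)\ge1/4$ for all $i$.

**Proof.** Initially, all slacks are at least 2, and all the ratios in (2) are at most 3. We proceed by induction.

The earlier phases have reduced each slack by a factor of at most $4^{O(\Lambda)}$, so $s_i(\bar\xi)\ge P^{-O(1)}$. Since $Q$ lies in the box,

$$|Y_i(\xi)|\le P^{O(1)}\qquad\text{for all } \xi\in Q,\ i\le M. \tag{3}$$

By Lemma 3.1(iii), the oscillation of $f$ on $Q$ is at most $\Gamma$.

Take $u\in W(\lambda)$, and put $\bar u=(6\bar\xi+u^0+u)/8$. Then $\bar u\in Q$ and $\psi(\bar u)=0$. From $F(\xi^+)\le F(\bar u)+\sigma$, we obtain $\psi(\xi^+)\le1/16$. Hence $Y_i(\xi^+)\ge1/4$ and $\xi^+\in W(15\lambda/16)$.

Let $\xi'=(1-\sigma)\xi^++\sigma\bar u$. Convexity gives $\psi(\xi')\le\psi(\xi^+)$, so $f(\xi^+)\le f(\xi')+\sigma$. The subgradient inequality at $\xi'$, with $\pi$ as in Lemma 3.1(ii), now yields

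$$\sum_l\pi_l\,\frac{s_l(\bar u)-s_l(\xi^+)}{s_l(\xi')}\le1 .$$

By (3) and the choice of $\sigma$, we have $|\log(s_l(\xi')/s_l(\xi^+))|\le1/(16q^2)$ on $S$. Therefore $\sum_l\pi_ls_l(\bar u)/s_l(\xi^+)\le10$. Lemma 3.1 also gives

$$w_l(\xi^+)+1/q\le w_l(\xi')+2/q\le2\pi_l.$$

Since $s_l(u)\le8s_l(\bar u)$, inequality (2) holds at $\xi^+$. □

For $\xi\in Q$ and an accuracy $\kappa=P^{-O(1)}$, a $\kappa$-optimal weight vector can be computed in $\tilde O(d^{O(1)})$ operations. To do so, apply Lemma 2.2 on the simplex truncated to $w_l\ge\kappa/(Cq)$; the truncation loses at most $\kappa/2$. The tangent plane of the resulting $f(\cdot,w)$ provides an oracle for $f$. By strong concavity, we also obtain $w(\xi)$ to any accuracy $P^{-O(1)}$.

## 4. Accelerated Method for One Phase

Fix a phase and a minimizer $\xi^*$ of $F$ on $Q$. By Theorem 3.1, $\xi^*\in W(\lambda)$.

Compute a probability vector $\hat w$ with $\|\hat w-w(\bar\xi)\|_\infty\le1/q$. Draw a list $D$ of $r=\lceil Cd\Lambda\rceil$ independent entries of $S$, with probabilities $(\hat w_l+1/q)/2$. Let $E_D$ be the average over $D$, and put

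$$H=E_D\,a_l^Ta_l,\qquad E=E_S+E_D.$$

For $z,z'\in Q$, define the entropy distance

$$B(z',z)=E\big[Y_l(z')\log(Y_l(z')/Y_l(z))-Y_l(z')+Y_l(z)\big].$$

The inequality $\log t\le t-1$ gives

$$B(z',z)\ge E\big(\sqrt{Y_l(z')}-\sqrt{Y_l(z)}\big)^2. \tag{4}$$

We apply the contracting proximal method of Ref. 14, and solve its subproblems by contracting-point steps (Ref. 15). Put $\tau=d^{-4}$ and $\omega_k=(1-1/N)^{-k}$. Choose, in this order,

$$T=\lceil CN\Lambda\rceil,\qquad\kappa=P^{-C},\qquad J=\lceil C\Lambda/\tau\rceil .$$

Start from $\xi^0=z^0=\bar\xi$, perform $T$ stages, and return $\xi^+=\xi^T$.

**Stage $k+1$.** Define

$$\Phi(z)=\omega_{k+1}F\big((1-1/N)\xi^k+z/N\big)+B(z,z^k).$$

For $\rho=1,2,4,\dots$, perform the following *run* on

$$Q_\rho=\{z\in Q:\ B(z,z^k)\le\rho/N\}.$$

Set $\zeta^0=z^k$. For $j=0,\dots,J-1$, use Lemma 2.2 to minimize $\Phi((1-\tau)\zeta^j+\tau\zeta)$ over $\zeta\in Q_\rho$ within $\tau\kappa$. With the resulting $\zeta$, set

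$$\zeta^{j+1}=(1-\tau)\zeta^j+\tau\zeta. \tag{5}$$

Accept the first run with $B(\zeta^J,z^k)\le\rho/(2N)$, and set

$$z^{k+1}=\zeta^J,\qquad\xi^{k+1}=(1-1/N)\xi^k+z^{k+1}/N.$$

**Convergence Results.**

**Lemma 4.1.** With probability at least $9/10$, the following hold in every phase, for all $v\in\mathbb R^d$:

$$E_S(a_lv)^2\le4v^THv,\qquad\max_{l\in S}(a_lv)^2\le6d\,v^THv,\qquad E\,Y_l(\xi^*)=O(\Lambda). \tag{6}$$

**Proof.** Condition on the earlier phases, and let $\bar H$ be the expectation of $H$. The probability of drawing $l$ lies between $\max\{w_l(\bar\xi),1/q\}/2$ and $w_l(\bar\xi)+1/q$. Hence $E_S\,a_l^Ta_l\preceq2\bar H$, and Lemma 3.1(i) gives $a_l\bar H^{-1}a_l^T\le3d$.

By the matrix Chernoff bound (Ref. 16), $H\succeq\bar H/2$ except with probability $de^{-r/(24d)}$. This gives the first two inequalities.

The point $\xi^*$ is fixed before $D$ is drawn. By (2), both $E_SY_l(\xi^*)$ and the expectation of $E_DY_l(\xi^*)$ are at most 160. Apply Markov's inequality and a union bound over the $O(\Lambda)$ phases. □

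**Theorem 4.1.** Assume (6). Then $F(\xi^T)\le F(\xi^*)+\sigma$, and

$$\sum_{\text{runs of the phase}}\rho=O(N\Lambda^2),\qquad E\,Y_l(z^k)=O(\Lambda^2)\quad\text{for all }k. \tag{7}$$

Each run makes $\tilde O(d^6)$ oracle calls, and $F$ is queried only at points of $Q$.

**Proof.** By (3), $B\le B_0$ on $Q\times Q$ for some $B_0$ with $1\le B_0\le P^{O(1)}$. The oscillation of $\Phi$ on $Q$ is also $P^{O(1)}$. The set $Q$ contains a ball of radius $P^{-O(1)}$ about $\bar\xi$, and $Q_\rho$ contains $z^k+(Q-z^k)/(NB_0)$ by convexity. Thus each step (5) takes $\tilde O(d^2)$ calls, which proves the last assertion.

By convexity, the gap $\Phi(\zeta^j)-\min_{Q_\rho}\Phi$ is multiplied in each step by at most $1-\tau$, up to an added $\tau\kappa$. So the final gap is at most $2\kappa$.

Let $z^*$ minimize $\Phi$ on $Q$. Its optimality condition gives the three-point inequality

$$\Phi(z)\ge\Phi(z^*)+B(z,z^*),\qquad z\in Q. \tag{8}$$

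If a run is accepted, then $\zeta^J+(z^*-\zeta^J)/(2NB_0)\in Q_\rho$, and convexity implies

$$\Phi(\zeta^J)-\Phi(z^*)\le4NB_0\kappa. \tag{9}$$

Inequality (9) also holds whenever $z^*\in Q_\rho$.

On $Q$, each summand of $B$ is $P^{O(1)}$-Lipschitz in the square roots of its two slack ratios. Hence, by (4), (8), and (9), replacing $z^*$ by $\zeta^J$ in either argument of $B$ changes the value by at most $P^{O(1)}\sqrt\kappa$. Choose $\kappa$ so that this error and the right side of (9) are at most $1/(4T)$.

Every run with $\rho\ge4NB(z^*,z^k)$ is then accepted. The values of $\rho$ tried in the stage therefore sum to at most $2+16NB(z^*,z^k)$.

Define

$$L_k=\omega_k\big(F(\xi^k)-F(\xi^*)\big)+B(\xi^*,z^k)\ge0.$$

Convexity of $F$ gives $\Phi(\xi^*)\le L_k+\omega_{k+1}F(\xi^*)$. Use (8) with $z=\xi^*$, followed by the error bounds just obtained. The result is

$$L_{k+1}+B(z^*,z^k)\le L_k+1/T.$$

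Now $F(\bar\xi)-F(\xi^*)=O(\Lambda)$, and $B(\xi^*,\bar\xi)=O(\Lambda^2)$ by (3) and (6). Thus every $L_k$ is $O(\Lambda^2)$, and summation proves the first part of (7). The second follows from (4), since

$$E\,Y_l(z^k)\le2E\,Y_l(\xi^*)+2B(\xi^*,z^k).$$

Finally, $F(\xi^T)-F(\xi^*)\le e^{-T/N}L_T\le\sigma$. □

## 5. Aggregated Constraint Method

The stages involve all $M$ rows only through $\psi$. To evaluate $\psi$, we must find the rows with $Y_i<1/2$. We do this with signed sums of groups of constraints.

The first lemma is a standard combination of random hashing (Ref. 17) and binary digit tests (Ref. 18). Put $\eta=1/(C\Lambda^2)$.

**Lemma 5.1.** For $p\ge1$, there is a random matrix $U_p$ with $\tilde O(p)$ rows, $M$ columns, and $\tilde O(1)$ nonzeros per column, having the following property. Let $y$ be a fixed vector with $\sum_i\min\{y_i^2,1\}\le p$. From $U_py$, one can compute in $\tilde O(p)$ operations a sparse vector $\hat y$ such that $\|\hat y-y\|_\infty\le\eta$ with probability at least $1-P^{-C}$.

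**Proof.** Assign each index independently to one of $h=\lceil C\Lambda p/\eta^2\rceil$ groups, with a random sign. For each group, record the signed sum of its entries. For each binary position, also record the two partial sums over indices with digit 0 and digit 1.

Fix $i$. Another entry of magnitude greater than 1 shares its group with probability at most $p/h$. The other entries of magnitude at most 1 contribute a second moment of at most $p/h$ to each of the group's $O(\Lambda)$ sums. Thus, with probability at least $9/10$, the indices other than $i$ contribute at most $\eta/3$ in magnitude to every one of these sums.

In that event, the total determines $y_i$ within $\eta/3$. If $|y_i|>\eta$, comparing the magnitudes of the paired partial sums also reveals the digits of $i$.

Let each group nominate an index in this way, and repeat the construction $C\Lambda$ times. Return the median estimate for each nominated index, and zero elsewhere. Chernoff's bound and a union bound over $i$ finish the proof. □

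**Tables.** Let $\mathcal A$ be the matrix with rows $a_1,\dots,a_M$, and let $\mathcal A_D$ consist of the rows listed in $D$. Once per phase, for every power of two $p$ with $1\le p\le44M/N^2$, compute

$$V_p=(U_p\mathcal A)\,\big(H^{-1}\mathcal A_D^T/r\big).$$

Forming the first factor takes $\tilde O(Z+pd)$ operations. Since $r=\tilde O(d)$ and $Md/N^2=O(NZ)$, Lemma 2.3 shows that all the tables cost

$$\tilde O\big(NZd^\delta+d^{c_0}+d^{O(1)}\big). \tag{10}$$

At the start of stage $k+1$, compute all the numbers $Y_i(\xi^k)$ and $Y_i(z^k)$ exactly, and sort the rows by $Y_i(z^k)$. This takes $\tilde O(Z)$ operations.

**Convergence Results.** We assume (6) in the next three lemmas.

**Definition 5.1.** In stage $k+1$, a vector $v$ has *size* $t\in(0,1)$ if

$$\big(E_D|a_lv|\big)^2\le t/N^3,\qquad E_S\Big[\mathbf 1\{Y_l(z^k)\le N/t\}\min\{(a_lv)^2,1\}\Big]\le t/N^2. \tag{11}$$

For $t\ge1$, every vector has size $t$.

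**Lemma 5.2.** Given $v$ and a size $t$ for it, a sparse approximation to $\mathcal Av$ can be computed in

$$\tilde O\big(tZ+\gamma Md+d^{O(1)}\big)$$

operations. The computation uses Lemma 5.1 $O(\Lambda)$ times. If these uses succeed, every coordinate has error $O(\Lambda\eta)$.

**Proof.** If $t\ge1$, multiply exactly. Suppose that $t<1$.

(i) *Passing from $S$ to all rows.* We have $\min\{y^2,1\}=\int_0^1\mathbf 1\{|y|>\sqrt\alpha\}\,d\alpha$. Since $s_i(\bar\xi)>0$, a threshold condition on $|a_iu|$ is a union of two linear inequalities in $(s_i(0),g_i)$. A threshold condition on $Y_i(z^k)$ is one more. Lemma 2.1 therefore gives, for every $u$,

$$\sum_{i\in I}\min\{(a_iu)^2,1\}\le2M\Big(E_S\big[\mathbf 1\{l\in I\}\min\{(a_lu)^2,1\}\big]+\gamma\Big). \tag{12}$$

Here $I$ is either the set of all rows or $I_t=\{i:Y_i(z^k)\le N/t\}$.

(ii) *Splitting $v$.* Order $D$ by decreasing $|a_lv|$, and put $\mu=E_D|a_lv|$. For a sublist $D'$, define

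$$v(D')=\frac1rH^{-1}\sum_{l\in D'}a_l^T(a_lv).$$

Then $v(D)=v$, and $U_p\mathcal Av(D')$ is a combination of $|D'|$ columns of $V_p$. The Cauchy–Schwarz inequality gives

$$v(D')^THv(D')\le\frac1r\sum_{l\in D'}(a_lv)^2.$$

An entry of rank greater than $h$ has $|a_lv|\le r\mu/h$. So, if all ranks in $D'$ exceed $h$, then (6) and (11) give

$$E_S\big(a_lv(D')\big)^2\le4r\mu^2/h\le4rt/(hN^3). \tag{13}$$

Let $D_0$ consist of the first $r_0=\lceil r/N\rceil$ entries. Split the remainder into $O(\Lambda)$ blocks with ranks in $(h,2h]$, where $h=r_0,2r_0,4r_0,\dots$.

(iii) *The later blocks.* By (12) and (13), Lemma 5.1 applies to $\mathcal Av(D')$ for such a block once

$$p\ge2M\big(4rt/(hN^3)+\gamma\big).$$

The least such power of two is available, because $h\ge r/N$ and $\gamma\le N^{-2}$. We read at most $h$ columns of $V_p$, at cost

$$\tilde O(ph)=\tilde O\big(tMd/N^3+\gamma Md+d\big).$$

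(iv) *The first block.* Put $v_0=v(D_0)$. By (7), Markov's inequality, and Lemma 2.1, the rows outside $I_t$ have mass $\tilde O(t/N)+\gamma$. Read them from the sorted list, and compute $a_iv_0$ for them exactly. Subtract their contributions from $U_p\mathcal Av_0$. What remains is the image under $U_p$ of $\mathcal Av_0$ restricted to $I_t$.

By (13), $E_S(a_l(v-v_0))^2\le4t/N^2$. Combine this with (11), (12), and

$$\min\{(y+y')^2,1\}\le2\min\{y^2,1\}+2y'^2.$$

It follows that Lemma 5.1 applies to the restricted vector once $p\ge2M(10t/N^2+\gamma)$. The least such power of two is again available. Only $r_0\le2r/N$ columns are read, so the cost is bounded as in (iii), plus $\tilde O(tZ+\gamma Z)$ for the exact rows.

Add the approximations for all blocks, and use $Md/N^3=O(Z)$ and $Z\le Md$. □

**Lemma 5.3.** In a run with parameter $\rho$, let $\zeta,\zeta'\in Q_\rho$ and $\beta>0$. Then $v=\beta(\zeta-\zeta')/N$ has size $C\Lambda^C\beta\rho$, and it also has size $C\Lambda^C\beta^2d^2\rho$.

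**Proof.** We may assume $\beta\le1$. Let $e_l$ be the larger of the distances from $\sqrt{Y_l(z^k)}$ to $\sqrt{Y_l(\zeta)}$ and to $\sqrt{Y_l(\zeta')}$. By (4), $E\,e_l^2\le2\rho/N$. Moreover,

$$|a_lv|\le(\beta/N)\big(4\sqrt{Y_l(z^k)}\,e_l+2e_l^2\big). \tag{14}$$

By (7), $\rho=\tilde O(N)$ and $E\,Y_l(z^k)=\tilde O(1)$. The Cauchy–Schwarz inequality gives

$$\mu^2=\big(E_D|a_lv|\big)^2=\tilde O(\beta^2\rho/N^3).$$

This is the first condition in (11), for both sizes.

For $y,y'\ge0$, we have $\min\{(y+y')^2,1\}\le2y^2+2y'$. If $t\ge\beta$ and $Y_l(z^k)\le N/t$, then (14) yields

$$\min\{(a_lv)^2,1\}\le36\beta e_l^2/N.$$

The second average in (11) is therefore at most $72\beta\rho/N^2$, which proves the first claim.

For the second claim, (6) gives, for every $l\in S$,

$$(a_lv)^2\le6d\,v^THv\le6dr\mu^2=\tilde O(d^2\beta^2\rho/N^3).\qquad\square$$

**Lemma 5.4.** If all uses of Lemma 5.1 succeed, a run with parameter $\rho$ can be executed, with exact evaluations of $\psi$, in $\tilde O(\rho Z+d^{O(1)})$ operations.

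**Proof.** We maintain an array $\hat Y$ approximating $Y((1-1/N)\xi^k+\zeta^j/N)$. It is exact for $j=0$.

The binary expansion of $j$ partitions the first $j$ steps into $O(\Lambda)$ dyadic intervals. For each of these intervals, apply Lemma 5.2 to the displacement of $\zeta/N$ over the interval, and add the result to the array. When the interval leaves the partition, subtract the stored result. Each interval enters and leaves at most once.

By (5) and the convexity of $Q_\rho$, the displacement over $h$ steps has the form in Lemma 5.3, with $\beta=h\tau$. There are at most $J/h$ dyadic intervals of length $h$. The sizes of all displacements therefore sum to $\tilde O(J\tau\rho)=\tilde O(\rho)$.

An oracle query adds a displacement $\tau(\zeta-\zeta^j)/N$, with $\zeta\in Q_\rho$. Apply Lemma 5.2 to it, and undo the update after the query. By the second claim of Lemma 5.3, the sizes of the $\tilde O(d^6)$ queries sum to

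$$\tilde O(d^6\tau^2d^2\rho)=\tilde O(\rho).$$

At each query, the array has error $O(\Lambda^2\eta)\le1/8$. While updating it, maintain the list of indices with $\hat Y_i<5/8$. This list contains every row with $Y_i<1/2$, and only rows with $Y_i<3/4$. Since the query point lies in $Q$, the latter rows have mass at most $\gamma$, by Lemma 2.1.

Evaluating the listed rows takes $O(\gamma Z)$ operations. It gives $\psi$ exactly, together with its first maximizing affine piece in a fixed order that begins with the zero piece.

The terms involving $\gamma$ total $\tilde O(d^6\gamma Md)=\tilde O(Z)$. The remaining work concerns only $S$ and $D$, and costs $\tilde O(d^{O(1)})$. □

**Theorem 5.1.** For each $\delta>0$, there are a constant $c$ and a randomized method with the following property. Suppose that (1) has unit rows, $Z$ nonzero coefficients, and a solution of norm at most a given $R\ge\epsilon>0$. Then the method returns a point of $K_\epsilon$ after an expected number of real arithmetic operations at most

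$$O_\delta\Big(\big(Z^{2/3}(mn)^{1/3}n^\delta+n^c\big)\log^{O(1)}(2mR/\epsilon)\Big).$$

**Proof.** Assume the events of Lemmas 2.1 and 4.1. Consider the execution in which $\psi$ is evaluated by reading every row, with the same rule for ties. This execution depends on $S$ and the lists $D$, but not on the matrices $U_p$.

It determines all the vectors and values of $p$ to which Lemma 5.1 would be applied. There are $\tilde O(Nd^6)$ applications, so a union bound shows that all succeed with probability at least $9/10$. In that event, Lemma 5.4 and induction on the queries show that the actual execution coincides with this one.

By Theorems 3.1 and 4.1, it ends in $W(\epsilon)$ after $O(\Lambda)$ phases. By (7), (10), and Lemma 5.4, each phase costs $\tilde O(NZd^\delta+d^c)$ for a suitable $c$. Finally,

$$NZ=O\big(Z^{2/3}(mn)^{1/3}\big).$$

One trial thus succeeds within the stated budget with probability at least $7/10$. Abandon a trial if it exceeds the budget or meets an undefined operation. Check each output against (1) in $O(Z)$ operations, and repeat until a point of $K_\epsilon$ is obtained. □

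## 6. Comparisons with Earlier Methods

Let $s=Z/m$ be the average number of nonzeros in a row. Table 1 compares the operation counts.

Table 1. Operation counts, without logarithmic factors.

| Method | Operations |
|---|---|
| Surrogate constraints (Ref. 2) | $m^3s(R/\epsilon)^2$ |
| Ball acceleration, for matrix games (Ref. 5) | $(ms+n)(R/\epsilon)^{2/3}+(R/\epsilon)^2$ |
| Constraint sampling (Ref. 6) | $msn+n^{O(1)}$ |
| Sparse interior point method (Ref. 7) | $ms\sqrt n+n^{2.5}$ |
| Dense interior point method (Ref. 9) | $mn+n^{2.5}$ |
| Theorem 5.1 | $ms^{2/3}n^{1/3+\delta}+n^c$ |

When $m\ge n^c$, the gain over the better interior point bound is

$$n^{-\delta}\min\big\{s^{1/3}n^{1/6},\ (n/s)^{2/3}\big\}.$$

This is a positive power of $n$ whenever $s\le n^{1-\alpha}$ for a fixed $\alpha>0$ and $\delta$ is small enough. It equals $n^{1/3-\delta}$ at $s=\sqrt n$. For coarse tolerances, bounds polynomial in $R/\epsilon$ can still be smaller.

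The exponent $1/3$ was previously obtained for $\ell_\infty$ regression, with polynomial dependence on the accuracy (Ref. 19). The closest work in technique is that of Carmon *et al.* (Ref. 20). They combine acceleration over entropy balls with short inner paths and multiscale maintenance of products, and they keep the queries independent of the sketches. Sketches are used to detect changing slacks in Ref. 8. The principle that a point satisfying a random sample violates few constraints underlies Ref. 6. Splitting a vector into blocks by magnitude is a familiar device in compressed sensing.

The additional ingredient here is the combination of Lemmas 5.2 and 5.3. The entropy bound permits a few slacks to grow very quickly, and such movements require large tables. Once a displacement is expanded over $D$, only a few columns of each large table need to be read. The tables are built once per phase, in time nearly proportional to their size.

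The result is theoretical. The exponent $c$ is large, fast rectangular multiplication is used, and bit complexity has not been analyzed. No new bound is claimed for the projection iteration of Ref. 2 itself.

## 7. Extension to Linear Programs

Consider minimizing $A_0x$ subject to (1), where $\|A_0\|=1$. Suppose that there is an optimal solution of norm at most a given $R\ge\epsilon$, with value $v^*$.

**Corollary 7.1.** Within the operation bound of Theorem 5.1, one can find, with probability at least $2/3$, a point $x\in K_\epsilon$ with $A_0x\le v^*+2\epsilon$.

**Proof.** To test a value $v$, append $A_0x\le v$ to (1), and perform $C\Lambda$ of the trials described in the proof of Theorem 5.1. If $v\ge v^*$, a verified point is obtained except with probability $2^{-C\Lambda}$.

Test $v=R$ first, and then bisect $[-R,R]$. Move the upper endpoint when a point is obtained, and the lower endpoint otherwise. After $O(\Lambda)$ tests, the interval has length at most $\epsilon$. With probability at least $2/3$, no test with $v\ge v^*$ has failed, so the lower endpoint is at most $v^*$. The last point obtained then has the required properties. □
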